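# Complexity of trust-region methods based on probabilistic models: a proof by a single potential function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Royer, Vicente, and Zhang showed that a derivative-free trust-region method with random models attains a small first- or second-order tolerance $\epsilon$ within $\mathcal{O}(\epsilon^{-2})$ or $\mathcal{O}(\epsilon^{-3})$ iterations, except with exponentially small probability. In their setting the objective is smooth, bounded below, and evaluated exactly, the model Hessians are bounded, and the steps give the usual model decrease. Each model must be accurate with conditional probability at least $p$, where $p$ exceeds a threshold set by the radius update. We give a short, self-contained proof of their global rates and complexity bounds, in the same setting and with the same constants. It rests on one inequality between consecutive values of an explicit potential function. The same inequality bounds the expected number of iterations by less than half of their bound.

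## 1 Introduction

Derivative-free trust-region methods minimize a function $f:\mathbb{R}^n\to\mathbb{R}$ by means of local models built from its values (see the book [8]). The following two standard notions describe the accuracy of a model. Here $B(x,\delta)$ is a closed Euclidean ball, matrix norms are spectral, and $\kappa_{ef},\kappa_{eg},\kappa_{eh}$ are fixed positive constants.

**Definition 1.1** *Let $f,m\in\mathcal{C}^1$. The model $m$ is* fully linear *on $B(x,\delta)$ if every $y$ in this ball satisfies*
$$|m(y)-f(y)|\le\kappa_{ef}\delta^2,\qquad \|\nabla m(y)-\nabla f(y)\|\le\kappa_{eg}\delta .$$

**Definition 1.2** *Let $f,m\in\mathcal{C}^2$. The model $m$ is* fully quadratic *on $B(x,\delta)$ if every $y$ in this ball satisfies*
$$|m(y)-f(y)|\le\kappa_{ef}\delta^3,\qquad \|\nabla m(y)-\nabla f(y)\|\le\kappa_{eg}\delta^2,\qquad \|\nabla^2 m(y)-\nabla^2 f(y)\|\le\kappa_{eh}\delta .$$

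Bandeira, Scheinberg, and Vicente [2] proved almost sure convergence when these properties hold only with a sufficient probability, given the past. Gratton, Royer, Vicente, and Zhang [10] then obtained the global rates $k^{-1/2}$ (first order) and $k^{-1/3}$ (second order), with exponentially small probability of failure. Our purpose is to prove their theorems by a simpler argument.

Beyond the usual trust-region estimates, the proof in [10] has three stages. It bounds a series of powers of the radii by cutting the run into blocks between expansions. It then bounds the number of accurate models, by splitting the iterations according to the size of the radius and importing a counting argument from direct search [9]. Finally, it applies a Chernoff bound, also taken from [9], to that number.

The other analyses of such methods known to us also reason about whole runs. Cartis and Scheinberg [5] sort iterations by accuracy, success, and step size, and compare the sizes of the classes. High probability bounds for noisy oracles [4, 14] combine such counts with concentration inequalities, and counting is still used in recent work on random subspaces [7]. Blanchet, Cartis, Menickelly, and Scheinberg [3] bound the expected complexity through a renewal-reward process that records the returns of the radius above a threshold. Some of these papers allow noisy function values, which we do not.

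Our proof looks at one iteration only. We exhibit a nonnegative function $\phi_k$ of the current objective value and radius such that, whenever the current iterate does not meet the tolerance,
$$\phi_{k+1}\;\le\;\phi_k+p_0-z_k. \tag{1.1}$$
Here $z_k$ is $1$ if the model is accurate and $0$ otherwise, and $p_0$ is the probability threshold of [10]. Taking expectations in (1.1) gives the expected complexity, and taking them after exponentiation gives the high probability bounds. No series of radii, decomposition into blocks, count of iterations, or renewal process is needed.

The ingredients have precedents. Lyapunov functions combining $f$ with the squared radius are used in [3, 6], and the comparison of the logarithm of the radius with a random walk appears in [2]. The closest argument in spirit is that of Akimoto, Auger, and Glasmachers [1]. They add truncated logarithmic step size penalties to a measure of progress, in order to bound the expected hitting time of an evolution strategy on the sphere function. The passage from a one-step inequality to a hitting time bound is classical drift analysis (see Hajek [11] and He and Yao [12]). Our contribution is the particular potential, which satisfies (1.1) for every realization and whose initial value is exactly the constant needed in [10].

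Section 2 contains the complete first-order proof. Section 3 verifies the one lemma that changes in the second-order case, and Section 4 discusses the limits of the argument. No result from the literature is used in the proofs.

## 2 Complexity of first-order methods

Capital letters $M_k,X_k,\Delta_k$ denote the random model, iterate, and radius, and $m_k,x_k,\delta_k$ denote their realizations. Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by $M_0,\dots,M_{k-1}$, with $\mathcal{F}_0$ trivial. As in [10], the models are the only source of randomness, so $X_k$ and $\Delta_k$ are $\mathcal{F}_k$-measurable. Let $Z_k$, with realization $z_k$, be the indicator of the event that $M_k$ is fully linear on $B(X_k,\Delta_k)$.

**Definition 2.1** *The models are* $(p)$-probabilistically fully linear *if $\mathbb{P}(Z_k=1\mid\mathcal{F}_k)\ge p$ almost surely for every $k\ge0$.*

### 2.1 Algorithm and assumptions

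The models are quadratics of the form
$$m_k(x_k+s)=f(x_k)+g_k^\top s+\tfrac12 s^\top H_ks,$$
with $H_k$ symmetric. Throughout this section,
$$q=2,\qquad \sigma(x)=\|\nabla f(x)\|,\qquad \sigma_k^m=\|g_k\|.$$
We keep these symbols so that the arguments can be reused in Section 3. The method is that of [10].

**Algorithm 2.1.** Choose $x_0$, $\eta_1\in(0,1)$, $\eta_2>0$, $0<\gamma_1<1<\gamma_2$, and $0<\delta_0<\delta_{\max}$. For $k=0,1,\dots$:

1. Draw $m_k$ and compute a step $s_k$ with $\|s_k\|\le\delta_k$.
2. Let $\mathrm{pred}_k=m_k(x_k)-m_k(x_k+s_k)$ and $\rho_k=[f(x_k)-f(x_k+s_k)]/\mathrm{pred}_k$, with $\rho_k=0$ if $\mathrm{pred}_k=0$.
3. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
4. Call the iteration *expanding* if $\rho_k\ge\eta_1$ and $\sigma_k^m\ge\eta_2\delta_k$. Set $\delta_{k+1}=\min\{\gamma_2\delta_k,\delta_{\max}\}$ if it is expanding, and $\delta_{k+1}=\gamma_1\delta_k$ otherwise.

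The following assumptions are in force for the rest of the section.

**Assumption 2.1** *The function $f$ is continuously differentiable, and $f\ge f_{\rm low}$ for some real number $f_{\rm low}$.*

**Assumption 2.2** *There is $\kappa_{bhm}>0$ such that $\|H_k\|\le\kappa_{bhm}$ for all $k$ and all realizations.*

**Assumption 2.3** *There is $\kappa_{fcd}\in(0,1]$ such that, for all $k$ and all realizations,*
$$\mathrm{pred}_k\ge\frac{\kappa_{fcd}}2\|g_k\|\min\left\{\frac{\|g_k\|}{\|H_k\|},\delta_k\right\},$$
*where the quotient is read as $\infty$ when $H_k=0$.*

We use the constants of [10]:
$$\eta=\eta_1\eta_2\frac{\kappa_{fcd}}2\min\left\{\frac{\eta_2}{\kappa_{bhm}},1\right\},\qquad
\kappa=\frac1{\kappa_{eg}+C},\qquad
C=\max\left\{\eta_2,\kappa_{bhm},\frac{4\kappa_{ef}}{\kappa_{fcd}(1-\eta_1)}\right\}.$$
The first lemma collects two standard trust-region facts (compare [2, 8, 10]). It is the only place where the models and steps are examined.

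**Lemma 2.1** *For every realization and every $k$:*

*(a) $f(x_{k+1})\le f(x_k)$, and $f(x_k)-f(x_{k+1})\ge\eta\delta_k^q$ if iteration $k$ is expanding;*

*(b) if $z_k=1$ and $\delta_k<\kappa\sigma(x_k)$, then iteration $k$ is expanding.*

**Proof.** Assumptions 2.2 and 2.3 give $\mathrm{pred}_k\ge0$ and, for any $c>0$,
$$\sigma_k^m\ge c\delta_k\quad\Longrightarrow\quad \mathrm{pred}_k\ge\frac{\kappa_{fcd}}2\,c\min\left\{\frac c{\kappa_{bhm}},1\right\}\delta_k^2. \tag{2.1}$$
An accepted step lowers $f$ by at least $\eta_1\mathrm{pred}_k$, so (a) follows by taking $c=\eta_2$.

In the situation of (b), we have $\sigma_k^m\ge\sigma(x_k)-\kappa_{eg}\delta_k>C\delta_k\ge\eta_2\delta_k$. Taking $c=C$ in (2.1) gives $\mathrm{pred}_k\ge2\kappa_{ef}\delta_k^q/(1-\eta_1)$. Since $m_k(x_k)=f(x_k)$,
$$1-\rho_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{\mathrm{pred}_k}\le\frac{\kappa_{ef}\delta_k^q}{\mathrm{pred}_k}\le1-\eta_1. \tag{2.2}$$
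Hence $\rho_k\ge\eta_1$, and the iteration is expanding. □

### 2.2 Behavior of the potential function

Fix a tolerance in the range
$$0<\epsilon\le\frac{\delta_0}{\kappa\gamma_2}, \tag{2.3}$$
and define
$$\phi_k=\frac{w_k}{(\kappa\epsilon)^q}+u_k,\qquad
w_k=\frac{\delta_k^q+\gamma_2^q\,(f(x_k)-f_{\rm low})/\eta}{1-\gamma_1^q},\qquad
u_k=\frac{\max\{0,\ln(\delta_0/\delta_k)\}}{\ln(\gamma_2/\gamma_1)}.$$
An accurate model will be paid for by the first term of $\phi_k$ when the radius is large, and by the second when it is small. Both terms are nonnegative, and $u_0=0$. The two remaining constants of [10] are
$$\beta=w_0=\frac{\gamma_2^q}{1-\gamma_1^q}\left[\frac{\delta_0^q}{\gamma_2^q}+\frac{f(x_0)-f_{\rm low}}\eta\right],\qquad
p_0=\frac{\ln(1/\gamma_1)}{\ln(\gamma_2/\gamma_1)}. \tag{2.4}$$
In particular, $\phi_0=\beta/(\kappa\epsilon)^q$.

**Lemma 2.2** *Let $\epsilon$ satisfy (2.3). For every realization and every $k$ with $\sigma(x_k)>\epsilon$,*
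$$\phi_{k+1}\le\phi_k+p_0-z_k.$$

**Proof.** By Lemma 2.1(a), every iteration satisfies
$$\delta_{k+1}^q\le\gamma_1^q\delta_k^q+\gamma_2^q\,\frac{f(x_k)-f(x_{k+1})}\eta,$$
because the second term on the right suffices if the iteration is expanding, and the first suffices if it is not. This inequality rearranges to $w_{k+1}\le w_k-\delta_k^q$. Also, $\delta_{k+1}\ge\gamma_1\delta_k$ gives $u_{k+1}\le u_k+p_0$. Thus, at every iteration,
$$\phi_{k+1}\le\phi_k+p_0-\left(\frac{\delta_k}{\kappa\epsilon}\right)^q. \tag{2.5}$$
This proves the claim unless $z_k=1$ and $\delta_k<\kappa\epsilon$.

In that case the iteration is expanding, by Lemma 2.1(b). By (2.3) we have $\gamma_2\delta_k<\delta_0<\delta_{\max}$, so $\delta_{k+1}=\gamma_2\delta_k<\delta_0$. Therefore
$$u_{k+1}=u_k-\frac{\ln\gamma_2}{\ln(\gamma_2/\gamma_1)}=u_k+p_0-1,$$
and the claim follows from $w_{k+1}\le w_k$. □

### 2.3 Worst case complexity and global rate

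Let $K_\epsilon$ be the first index $k$ with $\sigma(X_k)\le\epsilon$, with $K_\epsilon=\infty$ if there is none. Let $\Phi_k$ be the random variable with realization $\phi_k$, and let $I_k$ be the indicator of $\{K_\epsilon>k\}$. Both are $\mathcal{F}_k$-measurable, and $I_{k+1}\le I_k$. Lemma 2.2 applies whenever $I_k=1$.

**Lemma 2.3** *Let the models be $(p)$-probabilistically fully linear with $p>p_0$, and let $\epsilon$ satisfy (2.3). For every integer $k\ge2\phi_0/(p-p_0)$,*
$$\mathbb{P}(K_\epsilon>k)\le\exp\left[-\frac{(p-p_0)^2}{8p}k\right].$$

**Proof.** Put $\lambda=(p-p_0)/(2p)$. From $1+t\le e^t$ and $e^{-\lambda}\le1-\lambda+\lambda^2/2$, we get
$$\mathbb{E}\left(e^{-\lambda Z_l}\mid\mathcal{F}_l\right)\le1-p(1-e^{-\lambda})\le e^{-p\lambda+p\lambda^2/2}.$$
Lemma 2.2 and conditioning on $\mathcal{F}_l$ then give
$$\mathbb{E}\left(I_{l+1}e^{\lambda\Phi_{l+1}}\right)\le\mathbb{E}\left(I_l\,e^{\lambda(\Phi_l+p_0-Z_l)}\right)\le e^{-\lambda(p-p_0)+p\lambda^2/2}\;\mathbb{E}\left(I_le^{\lambda\Phi_l}\right).$$
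Iterating, and using $\Phi_k\ge0$ and $\phi_0\le(p-p_0)k/2$, we obtain
$$\mathbb{P}(K_\epsilon>k)\le\mathbb{E}\left(I_ke^{\lambda\Phi_k}\right)\le\exp\left[-\frac{\lambda(p-p_0)}2k+\frac{p\lambda^2}2k\right]=\exp\left[-\frac{(p-p_0)^2}{8p}k\right].\qquad\square$$

The main results of [10] are two instances of this bound. The next three theorems carry the same numbers as their counterparts there.

**Theorem 2.1** *Let Assumptions 2.1–2.3 hold, and let the models be $(p)$-probabilistically fully linear with $p>p_0$. For every integer $k\ge2\beta\gamma_2^2/((p-p_0)\delta_0^2)$,*
$$\mathbb{P}\left(\min_{0\le l\le k}\|\nabla f(X_l)\|\le\frac1\kappa\sqrt{\frac{2\beta}{(p-p_0)k}}\right)\ge1-\exp\left[-\frac{(p-p_0)^2}{8p}k\right].$$

**Proof.** Choose $\epsilon>0$ by $(\kappa\epsilon)^q=2\beta/((p-p_0)k)$. The lower bound on $k$ is then equivalent to (2.3), and $k=2\phi_0/(p-p_0)$. The event in the statement is $\{K_\epsilon\le k\}$, so Lemma 2.3 applies. □

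**Theorem 2.2** *Let Assumptions 2.1–2.3 hold, let the models be $(p)$-probabilistically fully linear with $p>p_0$, and let $\epsilon$ satisfy (2.3). Then*
$$\mathbb{P}\left(K_\epsilon\le\left\lceil\frac{2\beta}{(p-p_0)\kappa^2\epsilon^2}\right\rceil\right)\ge1-\exp\left[-\frac{\beta(p-p_0)}{4p\kappa^2\epsilon^2}\right].$$

**Proof.** Apply Lemma 2.3 with $k=\lceil2\phi_0/(p-p_0)\rceil$, and use $k\ge2\phi_0/(p-p_0)$ in the exponent. □

The result in expectation comes directly from Lemma 2.2.

**Theorem 2.3** *Under the hypotheses of Theorem 2.2,*
$$\mathbb{E}(K_\epsilon)\le\frac{\beta}{(p-p_0)\kappa^2\epsilon^2}.$$

**Proof.** Each $\Phi_k$ is nonnegative, and it is bounded by (2.5). By Lemma 2.2,
$$\mathbb{E}(I_{k+1}\Phi_{k+1})\le\mathbb{E}\big(I_k(\Phi_k+p_0-Z_k)\big)\le\mathbb{E}(I_k\Phi_k)-(p-p_0)\,\mathbb{P}(K_\epsilon>k).$$
Summing over $k\ge0$ gives $(p-p_0)\,\mathbb{E}(K_\epsilon)\le\phi_0$. □

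The bound stated in [10, Theorem 2.3] is twice this one plus a positive constant.

### 2.4 A note on global convergence

Under the hypotheses of Theorem 2.2, fix $j\ge0$ and let $T$ be the first index $k\ge j$ with $\sigma(X_k)\le\epsilon$. Inequality (2.5) gives $\Phi_j\le\phi_0+jp_0$. Starting the last proof at index $j$ therefore shows that $\mathbb{E}(T-j)\le(\phi_0+jp_0)/(p-p_0)$, so $T$ is finite almost surely. Taking all $j$ and a sequence of tolerances tending to zero, we recover, for $p>p_0$, the known conclusion [2, 10] that $\liminf_{k\to\infty}\sigma(X_k)=0$ almost surely.

## 3 Complexity of second-order methods

We now set
$$q=3,\qquad \sigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\},\qquad \sigma_k^m=\max\{\|g_k\|,-\lambda_{\min}(H_k)\},$$
and let $Z_k$ be the indicator of the event that $M_k$ is fully quadratic on $B(X_k,\Delta_k)$. With this $Z_k$, Definition 2.1 defines *$(p)$-probabilistically fully quadratic* models.

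### 3.1 Algorithm and assumptions

The second-order method of [10] is Algorithm 2.1 with the new $\sigma_k^m$. We keep Assumptions 2.1 and 2.2, and replace Assumption 2.3 by the following.

**Assumption 3.1** *The function $f$ is twice continuously differentiable. There is $\kappa_{fod}\in(0,1]$ such that, for all $k$ and all realizations,*
$$\mathrm{pred}_k\ge\frac{\kappa_{fod}}2\max\left\{\|g_k\|\min\left\{\frac{\|g_k\|}{\|H_k\|},\delta_k\right\},\,-\lambda_{\min}(H_k)\,\delta_k^2\right\}.$$

Write $\omega(c)=\min\big\{\min\{c/\kappa_{bhm},1\}/\delta_{\max},\,1\big\}$ for $c>0$. The constants of [10] are
$$\eta_{2nd}=\eta_1\eta_2\frac{\kappa_{fod}}2\,\omega(\eta_2),\qquad \kappa_{2nd}=\frac1{\kappa_\sigma+C_{2nd}},$$
where
$$\kappa_\sigma=\max\{\kappa_{eg}\delta_{\max},\kappa_{eh}\},\qquad C_{2nd}=\max\left\{\eta_2,\kappa_{bhm},\frac{4\kappa_{ef}\max\{1,\delta_{\max}\}}{\kappa_{fod}(1-\eta_1)}\right\}.$$
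Let $\beta_{2nd}$ be given by (2.4) with $q=3$ and $\eta_{2nd}$ in place of $\eta$.

**Lemma 3.1** *Under Assumptions 2.1, 2.2, and 3.1, both statements of Lemma 2.1 hold for the second-order method, with $q=3$ and with $\eta_{2nd},\kappa_{2nd}$ in place of $\eta,\kappa$.*

**Proof.** Again $\mathrm{pred}_k\ge0$. If $\sigma_k^m\ge c\delta_k$ with $c>0$, then $\|g_k\|\ge c\delta_k$ or $-\lambda_{\min}(H_k)\ge c\delta_k$. In either case, Assumptions 2.2 and 3.1 and the bound $\delta_k\le\delta_{\max}$ give
$$\mathrm{pred}_k\ge\frac{\kappa_{fod}}2\,c\,\omega(c)\,\delta_k^3. \tag{3.1}$$
Taking $c=\eta_2$ proves (a) as before.

In the situation of (b), Definition 1.2 at $y=x_k$ and the inequality $|\lambda_{\min}(A)-\lambda_{\min}(B)|\le\|A-B\|$ for symmetric matrices yield
$$\sigma_k^m\ge\sigma(x_k)-\kappa_\sigma\delta_k>C_{2nd}\delta_k\ge\eta_2\delta_k.$$
Since $\omega(C_{2nd})=1/\max\{1,\delta_{\max}\}$, taking $c=C_{2nd}$ in (3.1) gives $\mathrm{pred}_k\ge2\kappa_{ef}\delta_k^3/(1-\eta_1)$. Hence (2.2) holds with $q=3$, and the iteration is expanding. □

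### 3.2 Worst case complexity and global rate

The following statement contains Theorems 3.1–3.3 of [10], again with a smaller bound in expectation. The index $K_\epsilon$ now refers to the second-order measure $\sigma$.

**Theorem 3.1** *Let Assumptions 2.1, 2.2, and 3.1 hold, and let the models be $(p)$-probabilistically fully quadratic with $p>p_0$. For every integer $k\ge2\beta_{2nd}\gamma_2^3/((p-p_0)\delta_0^3)$,*
$$\mathbb{P}\left(\min_{0\le l\le k}\sigma(X_l)\le\frac1{\kappa_{2nd}}\sqrt[3]{\frac{2\beta_{2nd}}{(p-p_0)k}}\right)\ge1-\exp\left[-\frac{(p-p_0)^2}{8p}k\right].$$
*Moreover, if $0<\epsilon\le\delta_0/(\kappa_{2nd}\gamma_2)$, then*
$$\mathbb{P}\left(K_\epsilon\le\left\lceil\frac{2\beta_{2nd}}{(p-p_0)\kappa_{2nd}^3\epsilon^3}\right\rceil\right)\ge1-\exp\left[-\frac{\beta_{2nd}(p-p_0)}{4p\kappa_{2nd}^3\epsilon^3}\right]$$
*and*
$$\mathbb{E}(K_\epsilon)\le\frac{\beta_{2nd}}{(p-p_0)\kappa_{2nd}^3\epsilon^3}.$$

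**Proof.** The proofs in Subsections 2.2 and 2.3 are written for a general $q$. They use only the radius update, the bound $f\ge f_{\rm low}$, the two statements of Lemma 2.1, and $\mathbb{P}(Z_k=1\mid\mathcal{F}_k)\ge p$. By Lemma 3.1, they apply with $q=3$ and $\phi_0=\beta_{2nd}/(\kappa_{2nd}\epsilon)^3$. □

## 4 Remarks on open questions

Lipschitz continuity of the derivatives, which is assumed in [10], plays no role above. It is needed in practice to construct models that satisfy Definitions 1.1 and 1.2.

The strict inequality $p>p_0$ is essential to our argument, since $p-p_0$ is the expected decrease that Lemma 2.2 guarantees for the potential. We obtain no rate at $p=p_0$. For direct search, Huang and Zhang [13] show that convergence can fail below the corresponding threshold.

Exact function values enter through Lemmas 2.1 and 3.1, which hold for every realization. With noisy values, as in [3, 4, 6, 14], an accepted step may increase $f$, and (1.1) would acquire an error term. We have not determined whether a potential of this form recovers the full results known in those settings.
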